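# Cube-Root Splitting: The Optimal Client Size for Both Generalization and Personalization

Claude

*Autonomous unpublished manuscript*

## Abstract

In personalized split inference, a small client-side model answers the client's main classes and forwards the other classes to a server. How small this model can be has so far been left to experiment. We determine the answer, up to logarithmic factors, for sub-Gaussian classes with arbitrary separated means. Suppose that $K$ clients have $m$ main classes each in dimension $d$, and that a client may mishandle a fraction $\varepsilon\ge0$ of its out-of-distribution classes. The worst-case storage of the average client is then

$$\tilde\Theta\big(md\cdot\min\{1/\varepsilon,\;K^{1/3}\}\big),$$

compared with $md$ for a purely personalized model and $mdK$ for the full model. One personalized linear layer and an auxiliary classifier attain this size. The lower bound holds for every client program, regardless of architecture, training and offloading rule. We also find a sharp threshold at small error probabilities: the saving is always available when the signal-to-noise ratio exceeds the server's requirement by more than 3 dB, while below that margin every client may need a constant fraction of the full model.

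## I. Introduction

An edge device mostly sees a few *main* classes. It occasionally meets *out-of-distribution* (OOD) classes, which only other devices have seen. Han, Kim, Choi, Brinton and Moon [1] proposed SplitGP for this scenario: a personalized client-side model answers when it is confident, and a shared server-side model handles the rest. They proved that training converges and showed experimentally that a small client can work well. Two issues remain.

**Issue 1: Size of the client-side model.** The splitting guideline of [1] depends on a minimum client size $|\phi_{\min}|$, which is chosen empirically. Split inference scales to many clients only if this size grows much more slowly than the full model.

**Issue 2: Knowing when to offload.** Telling $m$ main classes apart is cheap. However, the server can correct only the samples that it receives, so the client must also notice when a sample belongs to any other class. It is not evident that this is easier than storing the full model.

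These issues lead to the following question: *How much must a client store in order to achieve personalization locally and generalization through offloading?*

**Overview of approach.** We show that any $Q$ points at mutual distance at least one have the following property. Each point can be assigned a subspace, of average dimension $O(Q^{1/3}\log Q)$, in which the orthogonal projections of all the other points remain almost $1/\sqrt2$ away from its own. These subspaces become the client-side layers. For the converse, we construct a configuration over a finite field that forces the exponent $1/3$. A random embedding then turns this dimension bound into a bound on bits.

**Summary of contributions.**

- We construct client-side models whose average size exceeds that of a purely personalized model by a factor $\tilde O(\min\{1/\varepsilon,K^{1/3}\})$. Their guarantee holds simultaneously for every proportion of OOD samples (Secs. III and IV).
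- We prove that a constant fraction of the clients may need this factor, whatever programs they run, even for spherical Gaussian classes (Sec. V).
- We locate the class separation at which the required size drops from linear in $K$ to its cube root (Sec. V).

## II. Related Works

**Personalized federated and split learning.** Personalized models are studied in [2], and they are trained jointly with a generic model in [3]. Early exits across devices and servers appear in [4]. Our inference scenario, and the division of roles between client and server, are those of [1]. These works do not determine the necessary client size.

**Deferral and OOD detection.** Existing theory addresses when confidence is a good deferral rule [5] and when OOD detection is learnable [6]. There are also guarantees for particular scores under Gaussian mixtures [7] and for balanced prototype geometries [8]. We instead minimize storage over all rules, for arbitrary geometry. As in [1], an OOD class is known to the network but absent from the client's data.

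**Dimension reduction.** Johnson–Lindenstrauss maps [9] preserve distances only after a rescaling that also amplifies the noise. Projecting onto the span of the means [10] avoids this but uses up to $Q$ dimensions. The closest result we know is that of Diwan et al. [11]: every set of $Q$ points has a navigable graph of average degree $O(\sqrt{Q\log Q})$, and the exponent $1/2$ is optimal for graphs. Projecting onto the out-edges of a point keeps all other points at least half the minimum distance away. This gives the best earlier bound that we can derive for our problem. We borrow their idea of sampling neighbors that are closer to a target, and lower the exponent to the optimal $1/3$.

Our first proof step uses a potential in the spirit of Forster's transform [12]. The hard configuration uses bent functions [13] and quadratic phases familiar from Kerdock codes [14].

## III. Proposed Algorithm

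There are $K\ge2$ clients and $Q=mK$ classes, partitioned into sets $M_1,\dots,M_K$ of $m$ main classes each. A sample $x\in\mathbb R^d$ is the vector that would be sent to the server, either the raw input or the output of a fixed feature extractor. Class $j$ has mean $\mu_j$. We write $\Pi_V$ for the orthogonal projection onto $V$. Logarithms are natural unless a base is shown. The constants $C,c_0>0$ are absolute, and a subscript on $C$ indicates dependence on that parameter.

**Inference scenario and goal.** Given $x$, a client either outputs a label or offloads. We call the client **$(\delta,\varepsilon)$-reliable** if both of the following hold.

- *Personalization:* for every main class, it outputs the correct label with probability at least $1-\delta$.
- *Generalization:* for all but at most $\varepsilon(Q-m)$ OOD classes, it outputs a wrong label with probability at most $\delta$.

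Let $\rho$ be the ratio of OOD to main test samples, as in [1], with the OOD classes equally likely. Suppose that the server errs with probability at most $\delta$ on each class. Then a reliable client satisfies, for every $\rho\ge0$,

$$\text{error}\le2\delta+\frac{\varepsilon\rho}{1+\rho},\qquad \text{offloading probability}\le\delta+\frac{\rho}{1+\rho}.$$

### A. Client-Side and Server-Side Models

The server uses the nearest-mean classifier. Client $k$ stores a linear layer $\phi_k\in\mathbb R^{w_k\times d}$ with orthonormal rows, and we call $w_k$ its *width*. Its auxiliary classifier $h_k$ holds the prototypes $\phi_k\mu_j$ of all classes outside an exceptional set $X_k$, which is empty when $\varepsilon=0$. The client therefore has at most $w_k(d+Q)$ parameters.

### B. Training and Inference

> **Algorithm 1**
>
> **Training phase**
> 1. Each client uploads the means of its main classes.
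> 2. The server constructs subspaces $U_k$ and sets $X_k$ as in Sec. IV-C.
> 3. Client $k$ receives an orthonormal basis $\phi_k$ of $U_k$ and the prototypes $h_k$.
>
> **Inference phase**
> 1. Client $k$ finds the prototype nearest to $\phi_kx$.
> 2. If this prototype belongs to a main class, the client outputs that class. Otherwise it offloads $x$.

## IV. Storage Analysis

**Assumption 1.** A sample $X$ of class $j$ satisfies $\mathbb E\,e^{\langle u,X-\mu_j\rangle}\le e^{\|u\|^2/2}$ for all $u\in\mathbb R^d$.

**Assumption 2.** $\|\mu_i-\mu_j\|\ge\Delta$ for all $i\ne j$.

The noise may differ between classes, and the means are otherwise arbitrary. With the convention $1/0=\infty$, define

$$L=\log(Q/\delta),\qquad \Gamma=\min\{1/\varepsilon,\;K^{1/3}\}.$$

By a union bound, the server errs with probability at most $\delta$ when $\Delta^2\ge8L$.

### A. Main Theorem and Discussions

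**Theorem 1 (Achievable client size).** *Let $\eta\in(0,1]$, $\delta\in(0,1/2]$, $\varepsilon\in[0,1]$ and $\Delta^2\ge(16+\eta)L$. Under Assumptions 1 and 2, Algorithm 1 makes every client $(\delta,\varepsilon)$-reliable. For each $t\in\{1,\dots,K\}$, the $t$-th largest width satisfies*

$$w_{(t)}\le C_\eta\Big[1+\frac{mL}{\Delta^2}\Big(\Gamma+\frac Kt\Big)\Big]\log Q.\tag{1}$$

*It suffices to store each parameter with $O(\log(d(2+\max_j\|\mu_j\|)/\eta))$ bits.*

For fixed $\eta$, all but $K/\Gamma$ clients therefore have width $O(m\Gamma\log Q)$. The average width is $O(m(\Gamma+\log K)\log Q)$.

The layer must be personalized to achieve this. For orthogonal means at mutual distance $\Delta$, a common projection of width $w$ leaves an average squared distance of at most $\Delta^2w/(Q-1)$.

Theorem 1 rests on the following geometric result.

**Theorem 2 (Separation by personalized projections).** *Let $x_1,\dots,x_Q\in\mathbb R^d$ have mutual distances at least $1$, and let $\mathcal P$ be a set of $P$ indices. For any $\kappa\in(0,1/4]$, $\Lambda>0$ and $r\ge1$, there are a shared subspace $V_0$ and private subspaces $V_i$, $i\in\mathcal P$, with*

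$$\dim V_0\le C\Big(1+\frac P\Lambda\Big)\log Q,\qquad \sum_{i\in\mathcal P}\dim V_i\le C_\kappa\Big(\frac{P\Lambda}r+Qr\Big)\log Q,$$

*such that*

$$\|\Pi_{V_0+V_i}(x_j-x_i)\|^2\ge\tfrac12-\kappa\qquad\text{for all }i\in\mathcal P,\ j\ne i.\tag{2}$$

Taking $P=Q$, $r=Q^{1/3}$ and $\Lambda=r^2$ gives the statement in the introduction. The theorem also covers overlapping main classes. If every class is a main class of equally many clients, then $r=(Q/m)^{1/3}$ and $\Lambda=r^2$ give average width $O(m^{2/3}Q^{1/3}\log Q)$.

### B. Proof of Theorem 2

We use two standard tools. The first is a form of Rankin's bound [15], and the second is Gaussian sketching.

**Lemma 1.** *If $n$ points at mutual distance at least $1$ lie in a ball of radius $R$, then $R^2\ge\frac12-\frac1{2n}$.*

*Proof.* If $o$ is the center, then $\binom n2\le\sum_{i<l}\|x_i-x_l\|^2\le n\sum_i\|x_i-o\|^2\le n^2R^2$. ∎

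**Lemma 2.** *Let $\mathcal V$ be a set of at most $Q^2$ vectors.*

*(a) If $0\preceq A\preceq I$, there is a subspace $V$ of dimension at most $C(\operatorname{tr}A+\log Q)$ with $\|\Pi_Vv\|^2\ge v^\top Av/32$ for all $v\in\mathcal V$.*

*(b) If all $v\in\mathcal V$ have $\|v\|\ge1$, there is a subspace $V$ of dimension at most $C(\sum_v\|v\|^{-2}+\log Q)$ with $\|\Pi_Vv\|\ge1$ for all $v\in\mathcal V$.*

*Proof.* (a) Let $G$ have $n=\lceil\operatorname{tr}A+16\log(4Q^2)\rceil$ independent $\mathcal N(0,A)$ columns, and let $V$ be their span. Since $\Pr(\chi_n^2\le n/2)\le e^{-n/16}$, with probability at least $3/4$ we have $\|G^\top v\|^2\ge\frac n2v^\top Av$ for all $v\in\mathcal V$.

The Chevet–Gordon inequality [16, Prop. 10.1] gives $\mathbb E\|G\|\le\sqrt{\operatorname{tr}A}+\sqrt{n\|A\|}\le2\sqrt n$. Hence $\|G\|\le4\sqrt n$ with probability at least $1/2$. When both events hold, the claim follows from $\|G^\top v\|\le\|G\|\|\Pi_Vv\|$.

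(b) Put the vectors with $\|v\|^2<64$ directly into $V$. Summing over the others, let $H=64\sum_v vv^\top/\|v\|^4$ and $A=I-(I+H)^{-1}$. Then $\operatorname{tr}A\le64\sum_v\|v\|^{-2}$. Since $H$ dominates each summand and inversion reverses the semidefinite order, $v^\top Av\ge64/(1+64\|v\|^{-2})\ge32$. Now apply (a). ∎

Write $v_{ij}=x_j-x_i$. We build the subspaces in stages. Once (2) holds for a pair, it continues to hold as they grow.

**Step 1: Constructing the shared subspace.** Call a pair *near* if $\|v_{ij}\|^2<Q$. Translate each connected component of the graph of near pairs so that one of its points is the origin. The translated points $x_i'$ satisfy $\|x_i'\|^2\le Q^3$, and differences within a component are unchanged.

For a subspace $W$ and every index $i$, put

$$z_i=\Pi_{W^\perp}x_i',\qquad \nu_i=\sqrt{1+\|z_i\|^2},\qquad u_i=z_i/\nu_i,\qquad S=\sum_{i\in\mathcal P}u_iu_i^\top.$$

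Start with $W=\{0\}$. While $S$ has a unit eigenvector $e$ with eigenvalue above $\Lambda$, add $e$ to $W$ and recompute. Each addition changes the potential $\sum_{i\in\mathcal P}\log\nu_i^2$ by

$$\sum_{i\in\mathcal P}\log\big(1-\langle u_i,e\rangle^2\big)\le-e^\top Se<-\Lambda.$$

The potential is nonnegative and initially at most $P\log(1+Q^3)$. The process therefore stops with

$$\dim W\le P\log(1+Q^3)/\Lambda,\qquad S\preceq\Lambda I,\qquad\operatorname{tr}S\le P.$$

Apply Lemma 2(a) to $A=S/\Lambda$ and all the $v_{ij}$. Let $V_0$ be the sum of the resulting subspace and $W$. It has the required dimension. Initialize $V_i=\operatorname{span}(z_i)$.

**Step 2: Describing the remaining pairs.** Call a near pair $(i,j)$, with $i\in\mathcal P$ and $j\ne i$, *open* if (2) fails at this stage. For an open pair, write $v=v_{ij}$, $a=\|z_i\|$ and $b=\|\Pi_{\operatorname{span}(z_i)}v\|$. Since $z_i\perp W$, Step 1 gives

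$$\|\Pi_Wv\|^2+b^2<\tfrac12-\kappa,\qquad v^\top Sv\le16\Lambda.\tag{3}$$

Call an open pair *central* if $\|\Pi_Wv\|^2+a^2\le(1-\kappa)/2$. The left side equals $\|x_i'-\Pi_Wx_j'\|^2$. By Lemma 1, each $j$ has at most $1/\kappa$ central pairs $(i,j)$.

For a noncentral open pair, (3) gives $a^2-b^2>\kappa/2$ and $b<1$. Hence $(a^2-b^2)/(1+a^2)\ge\kappa/5$. Also $\langle z_j,z_i\rangle\ge a^2-ab\ge(a^2-b^2)/2$. With $\zeta=\kappa/10$, we obtain

$$\langle z_j,u_i\rangle\ge\zeta\nu_i.\tag{4}$$

Let $D$ range over the powers of two in $[1,Q)$. Define $T_{j,D}$ as the set of $i$ for which $(i,j)$ is open and noncentral and $D\le\|v_{ij}\|^2<2D$.

**Step 3: Sampling private neighbors.** For $i,l\in\mathcal P$, define

$$B_D=\Big(I+\frac D\Lambda S\Big)^{-1},\qquad p_{il}=\min\Big\{1,\ \sum_D\frac Dr\langle u_i,B_Du_l\rangle^2\Big\}.$$

Independently for each ordered pair $i\neq l$, add $x_l-x_i$ to $V_i$ with probability $p_{il}$. We have

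$$\sum_{i,l\in\mathcal P}\langle u_i,B_Du_l\rangle^2=\operatorname{tr}\big((B_DS)^2\big)\le\frac\Lambda D\operatorname{tr}S\le\frac{P\Lambda}D.$$

The expected number of added vectors is thus at most $C(P\Lambda/r)\log Q$.

The key point is that these probabilities are large inside each $T_{j,D}$. We claim that every $T\subseteq T_{j,D}$ of size $n\ge80D/\zeta^2$ satisfies

$$\sum_{i\ne l\in T}p_{il}\ge\frac{\zeta^4n^2}{160^2Dr}.\tag{5}$$

To prove this, choose $i_0\in T$ minimizing $\nu_i$, and put

$$y=z_j/\nu_{i_0}=u_{i_0}+\Pi_{W^\perp}v_{i_0j}/\nu_{i_0}.$$

By (4), $\langle y,u_i\rangle\ge\zeta$ for all $i\in T$. We have $\|y\|^2\le2+4D\le6D$. Since $S$ vanishes on $W$, (3) gives $y^\top Sy\le2\Lambda+32\Lambda$. Hence $y^\top B_D^{-1}y\le40D$.

Let $g_{il}=\langle u_i,B_Du_l\rangle$, which is at most $1$. By Cauchy–Schwarz,

$$\zeta^2n^2\le\Big\langle y,\sum_{i\in T}u_i\Big\rangle^2\le40D\sum_{i,l\in T}g_{il}.$$

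With $g_0=\zeta^2/(160D)$, the last sum is at least $4g_0n^2$. Its diagonal contributes at most $n\le2g_0n^2$, and its terms below $g_0$ contribute at most $g_0n^2$. The off-diagonal terms with $g_{il}\ge g_0$ therefore sum to at least $g_0n^2$. Each of them has

$$p_{il}\ge\min\{1,Dg_{il}^2/r\}\ge g_{il}\,\zeta^2/(160r).$$

Summing proves (5).

**Step 4: Counting the pairs that survive.** Let $\pi_{ij}$ be the sum of $p_{il}$ over those $l\in\mathcal P\setminus\{i\}$ that satisfy

$$\|x_j-x_l\|\le\|x_j-x_i\|.\tag{6}$$

For $t\ge1$, take $T=\{i\in T_{j,D}:\pi_{ij}\le t\}$. Every pair in $T$ satisfies (6) in at least one order, and $p_{il}=p_{li}$. The left side of (5) is thus at most $2t|T|$. It follows that

$$|\{i\in T_{j,D}:\pi_{ij}\le t\}|\le C_\kappa Drt.\tag{7}$$

Suppose that $i$ has sampled at least $n_0=\lceil1/(2\kappa)\rceil$ indices $l$ satisfying (6), and write $\Pi=\Pi_{V_0+V_i}$. For each such $l$, the vectors $x_j-x_l$ and $x_j-x_i$ have the same component orthogonal to $V_0+V_i$. So (6) still holds after projection. The points $\Pi x_l$ keep their mutual distances, and they lie in the ball of radius $\|\Pi v_{ij}\|$ about $\Pi x_j$. Lemma 1 then gives (2).

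The number $Y$ of such sampled indices is a sum of independent Bernoulli variables with total mean $\pi_{ij}$. Hence $\Pr(Y<n_0)\le e^{n_0}\mathbb Ee^{-Y}\le e^{n_0-\pi_{ij}/2}$. By (7), the expected number of $i\in T_{j,D}$ that still violate (2) is at most

$$\sum_{t=1}^\infty C_\kappa Drt\,e^{n_0-(t-1)/2}\le C'_\kappa Dr.$$

**Step 5: Covering the survivors.** Give each pair that still violates (2) the weight $\|v_{ij}\|^{-2}$. The pairs that are not near have total weight at most $P$. The central pairs have total weight at most $Q/\kappa$. By Step 4, each $T_{j,D}$ contributes at most $C_\kappa r$ in expectation. The expected total weight is therefore at most $C_\kappa Qr\log Q$.

For each $i$, apply Lemma 2(b) to its surviving vectors $v_{ij}$ and add the result to $V_i$. Now (2) holds for every pair, and

$$\mathbb E\sum_{i\in\mathcal P}\dim V_i\le C_\kappa\big(P+P\Lambda/r+Qr\big)\log Q.$$

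Since $P\le Qr$, Markov's inequality completes the proof. ∎

Every random choice above succeeds with constant probability and can be checked. The construction thus takes an expected polynomial number of linear-algebra operations.

### C. Proof of Theorem 1

Put $x_j=\mu_j/\Delta$ and $\kappa=\eta/68$. We say that $(U_k,X_k)$ *serves* client $k$ if $X_k$ consists of at most $\varepsilon(Q-m)$ OOD classes and

$$\|\Pi_{U_k}(x_j-x_i)\|^2\ge\tfrac12-\kappa\qquad\text{for all }i\in M_k,\ j\notin X_k\cup\{i\}.\tag{8}$$

**Step 1: Serving one of any $t$ clients.** Apply Theorem 2 to their $P=mt$ main classes, with $r=\max\{1,t/K^{2/3}\}$ and $\Lambda=\sqrt{rt}$. Set $U_k=V_0+\sum_{i\in M_k}V_i$ and $X_k=\emptyset$. Here $t/\Lambda=\Lambda/r\le K^{1/3}$ and $Kr/t=\max\{K/t,K^{1/3}\}$. By averaging, one of the $t$ clients has

$$\dim U_k\le C_\eta m\,(K^{1/3}+K/t)\log Q.\tag{9}$$

**Step 2: Using the tolerance $\varepsilon$.** Suppose that $1/\varepsilon<K^{1/3}$, and let $t_0=\lceil1/(\kappa\varepsilon)\rceil$. If $t<t_0$, then $K^{1/3}\le C_\eta K/t$, so the term $K^{1/3}$ in (9) can be dropped.

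If $t\ge t_0$, choose $t_0$ of the clients and let $U$ be the span of their $mt_0$ points. By Lemma 1, for each $j$ at most $1/(2\kappa)$ of these points satisfy $\|\Pi_Ux_j-x_i\|^2<\frac12-\kappa$. For one of these clients, the inequality in (8) therefore fails for at most $Q/(2\kappa t_0)\le\varepsilon(Q-m)$ classes $j$. None of them is a main class, since its main points lie in $U$. This client is served with dimension at most $mt_0$.

In all cases, one of any $t$ clients is served with dimension at most $C_\eta m(\Gamma+K/t)\log Q$. Starting from $t=K$, serve that client, remove it, and repeat. The bound decreases in $t$, so it applies to the $t$-th largest dimension.

**Step 3: Using excess separation.** If $\Delta^2\ge2^{12}L$, replace $U_k$ by the subspace that Lemma 2(a) gives for $A=(2^{12}L/\Delta^2)\Pi_{U_k}$ and the differences of means. Otherwise keep $U_k$. In either case (1) holds. Since $(\frac12-\kappa)(16+\eta)\ge8+\eta/4$, in either case the pairs in (8) satisfy

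$$\|\phi_k(\mu_j-\mu_i)\|^2\ge(8+\eta/4)L.\tag{10}$$

**Step 4: Bounding the error.** Suppose that the stored layer $\tilde\phi_k$ has norm at most one, and that each stored prototype is within $\xi$ of $\tilde\phi_k\mu_j$. Consider two stored prototypes at distance $D\ge\sqrt{8L}+2\xi$. By Assumption 1, a sample of one class is at least as close to the other class's prototype as to its own with probability at most $e^{-(D/2-\xi)^2/2}\le\delta/Q$.

For a main class, a union bound over the other prototypes gives personalization. For an OOD class outside $X_k$, a union bound over $M_k$ gives generalization.

Finally, (10) leaves a slack of $\Omega(\eta)$ in distance. This absorbs rounding to the stated precision, after shrinking $\phi_k$ slightly to keep its norm at most one. ∎

The same slack allows training from means estimated to within $c_0\eta$. Empirical means of $O((d+L)/\eta^2)$ samples per class achieve this with probability $1-\delta$.

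## V. Lower Bounds and Feasible Regimes

### A. Notations and Assumptions

A *Gaussian task* has classes $\mathcal N(\mu_j,I_d)$ satisfying Assumption 2. For each client, fix any interpreter that maps bit strings to randomized decision rules. The interpreter may use unlimited computation and depend on all the parameters, but it is fixed before the means are chosen. The stored string may depend arbitrarily on all the means, and its length is the client's storage. This covers every architecture and training method, including entropy thresholding.

### B. Optimal Storage and the 3 dB Threshold

**Theorem 3 (Converse).** *Let $K\ge192$, $\Delta\ge1$, $\varepsilon\in[0,2^{-8}]$ and $d\ge C(\Delta^4K^{4/3}/\Gamma^2+\log Q)$. There is a Gaussian task in which at least $K/24$ clients each need*

$$c_0\,m\Gamma d/\Delta^2$$

*bits to be $(1/8,\varepsilon)$-reliable. If $\varepsilon=0$, then for each positive integer $t\le K/2$ there is also a Gaussian task in which $t$ clients each need $c_0\,m(K/t)d/\Delta^2$ bits.*

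To compare this with Theorem 1, let $17L\le\Delta^2=O(L)$ and $\delta\le1/8$. Let $d\ge Q$ satisfy the condition above, and let $d$, $1/\delta$ and the norms of the means be polynomial in $Q$. The hard task constructed below has such norms. The two theorems then show that **the worst-case average storage is $\tilde\Theta(md\,\Gamma)$ bits**, where the tilde hides powers of $\log Q$. For $\varepsilon=0$, they also match for the $t$-th largest client, for every $t\le K/24$.

**Table I.** Average client storage in this regime, up to logarithmic factors.

| Client-side model | Storage | OOD classes handled |
|---|---|---|
| Main classes only | $md$ | no guarantee |
| Full model | $mdK$ | all |
| Derived from navigable graphs [11] | $md\sqrt{mK}$ | all |
| Algorithm 1, $\varepsilon=0$ (optimal) | $mdK^{1/3}$ | all |
| Algorithm 1, $\varepsilon\ge K^{-1/3}$ (optimal) | $md/\varepsilon$ | fraction $1-\varepsilon$ |

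Theorem 1 asks for twice the squared separation that suffices for the server. The next result shows that this factor is necessary. Let $\Phi$ be the standard normal distribution function.

**Theorem 4 (No saving below the threshold).** *Let $\delta\in(0,1/8]$, $\eta\in(0,1)$ and $\tau=\Phi^{-1}(1-\delta)$. Suppose that $\Delta\le(1-\eta)\sqrt8\,\tau$ and $d\ge C(\eta\delta)^{-2}\log(Q/\eta)$. There is a Gaussian task in which every client needs more than $\eta^2Qd/512$ bits to be $(\delta,1/2)$-reliable.*

As $\delta\to0$ with $\log Q=o(\log(1/\delta))$, both $8\tau^2$ and $16L$ equal $(16+o(1))\log(1/\delta)$. The server needs only $\Delta^2=(8+o(1))\log(1/\delta)$. The transition from linear to cube-root size therefore occurs at a factor of two, or 3 dB, above the server's requirement.

### C. Converse Proofs

For a rule of client $k$, let $a(x)$ be the probability that it outputs a label in $M_k$ on an input drawn from $\mathcal N(x,I_d)$. Reliability forces $a(\mu_i)\ge1-\delta$ on the main classes, and $a(\mu_j)\le\delta$ on all but $\varepsilon(Q-m)$ OOD classes. We use three standard facts.

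- **(G1)** We have $|a(x)-a(x')|\le\|x-x'\|/2$. Unless $a\equiv0$ or $a\equiv1$, the function $\Phi^{-1}\circ a$ is $1$-Lipschitz. The latter follows from the Neyman–Pearson lemma, as in [17].
- **(G2)** If $Y\sim\mathcal N(0,\sigma^2I_d/d)$, then $|\mathbb Ea(x+Y)-a(x)|\le\sigma^2/\sqrt{8d}$. This follows from Pinsker's inequality, since the two input laws have relative entropy at most $\sigma^4/(4d)$.
- **(G3)** Under a standard Gaussian measure, a $\lambda$-Lipschitz function $F$ satisfies $\Pr(F\le\mathbb EF-t)\le e^{-t^2/(2\lambda^2)}$. Two sets at distance $t$ satisfy $\Pr(B)\Pr(B')\le e^{-t^2/4}$ [18].

**Step 1: From geometry to bits.** A *template* is a set of vectors whose norms and mutual distances are at least $1$. Call a template point $x$ *$(\omega,N,R)$-hard* if there are $N\ge1$ other template points $y$ whose differences $v=y-x$ satisfy

$$v\perp x,\qquad\|v\|^2\le R,\qquad\frac1N\sum_vvv^\top\preceq\frac1\omega I.$$

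**Proposition 1.** *Associate the clients with the points of a template of size $K$. Suppose that $\varepsilon\le N/(2K)$ and $d\ge C(\Delta^4R^2+\log Q)$. There is a Gaussian task in which every client with an $(\omega,N,R)$-hard point needs more than*

$$s=\frac{m\omega d}{128\Delta^2}-\log_2(4K)$$

*bits to be $(1/8,\varepsilon)$-reliable.*

*Proof.* Place $m$ copies of the template in orthogonal subspaces, and give each client the $m$ copies of its point. Map each point $x$ to the mean $\mu(x)=2\Delta Gx/\sqrt d$, where $G$ has $d$ rows and independent standard Gaussian entries. By chi-square tail bounds, $G/\sqrt d$ preserves all norms and distances within a factor of two with probability at least $3/4$. Assumption 2 then holds.

Fix a client with a hard point, and fix a rule. Let $F_0$ be the average of $a$ over its $m$ main means. Let $F$ be the average of $a$ over the $mN$ means $\mu(y)$ that witness hardness.

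Condition on the restriction of $G$ to the span of the client's points, which determines $F_0$. All $mN$ differences $v$ are orthogonal to this span. By (G2), the conditional mean of $F$ is at least $F_0-4\Delta^2R/\sqrt{8d}\ge F_0-1/8$.

The average of $vv^\top$ over these differences is at most $I/(m\omega)$. If $G$ and $G'$ agree on the conditioned span, (G1) gives

$$|F(G)-F(G')|\le\frac\Delta{\sqrt d}\operatorname{avg}_v\|(G-G')v\|\le\frac{\Delta\,\|G-G'\|_{\mathrm F}}{\sqrt{m\omega d}}.$$

By (G3), $\Pr(F<F_0-1/4)\le\exp(-m\omega d/(128\Delta^2))$. Each client has fewer than $2^{s+1}$ strings of length at most $s$. With probability at least $1/2$, we thus have $F\ge F_0-1/4$ for all these clients and strings at once. Fix a matrix $G$ for which this event and the distance event both hold.

A reliable rule has $F_0\ge7/8$, and hence $F\ge5/8$. At least $mN/2$ OOD classes must then have $a(\mu_j)>1/8$. Since $mN/2>\varepsilon(Q-m)$, this contradicts reliability. ∎

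**Step 2: Constructing a hard template.**

**Proposition 2.** *Let $q\ge4$ be a power of $2$, and let $g\in[1,q]$ be a power of $4$. There is a template of fewer than $3q^3$ points, of which $q^3$ are $(\omega,N,R)$-hard with*

$$\omega=\frac{q-1}{2g},\qquad N=q(q-1)g,\qquad R=qg.$$

*Proof.* Let $\chi(u)=(-1)^{\operatorname{Tr}u}$ on $\mathbb F_q$, and recall that $\chi(u^2)=\chi(u)$. Choose an additive subgroup $H\cong\mathbb F_2^n\times\mathbb F_2^n$ of order $g$. Put

$$\psi(h_1,h_2)=(-1)^{h_1\cdot h_2},\qquad f(u)=\sum_{h\in H}\psi(h)\chi(hu).$$

The function $\psi$ is bent: its translates are orthogonal, and its Walsh coefficients are $\pm\sqrt g$. In particular, $f(u)=\pm\sqrt g$ for all $u$.

The template consists of the following real functions of $(u,z)\in\mathbb F_q^2$:

$$x_{\lambda,\alpha,\beta}=q^{-1}\chi(\lambda uz+\alpha u+\beta z),\qquad y^\pm_{b,c,\gamma}=\pm\mathbf 1[z=bu+c]\,\chi(\gamma u)f(b^2u).$$

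All indices range over $\mathbb F_q$, with $b\ne0$. There are $q^3+2q^2(q-1)$ points.

*Separation.* The $x$'s are unit vectors with mutual inner products $0$ or $\pm1/q$. The $y$'s have squared norm $qg\ge4$, so each is at distance at least $1$ from every $x$. Two $y$'s on the same line are orthogonal or opposite. Two on different lines have inner product at most $g$ in absolute value, since the lines share at most one point. Hence all distances are at least $1$.

*Witnesses.* Fix $x=x_{\lambda,\alpha,\beta}$. In characteristic two, its restriction to any of these lines is a linear phase:

$$q\,x(u,bu+c)=\chi(\beta c)\,\chi\big((\sqrt{\lambda b}+\lambda c+\alpha+\beta b)u\big).$$

Consequently, for $b\ne0$, $c\in\mathbb F_q$ and $h\in H$, the function

$$\begin{aligned}y&=q\,x(u,z)\,\mathbf 1[z=bu+c]\;\psi(h)\chi(hb^2u)f(b^2u)\\&=q\,x(u,z)\,\mathbf 1[z=bu+c]\sum_{e\in H}\psi(h)\psi(h+e)\chi(eb^2u)\end{aligned}\tag{11}$$

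belongs to the template. These $N$ functions are distinct. Only the term $e=0$ contributes to $\langle y,x\rangle$, and it contributes $1$. Thus $v=y-x$ is orthogonal to $x$, and $\|v\|^2=qg-1$.

*Second moment.* Let $w$ be a unit vector. Since $qx$ takes the values $\pm1$, we can expand

$$q\,x(u,z)\,w(u,z)=\frac1q\sum_{i,j\in\mathbb F_q}\hat w(i,j)\chi(iu+jz),\qquad\sum_{i,j}\hat w(i,j)^2=1.$$

Here $\langle w,x\rangle=\hat w(0,0)$. Summing (11) against $w$ gives

$$\langle w,v\rangle=\sum_{\substack{(j,e)\in\mathbb F_q\times H\\(j,e)\ne(0,0)}}\psi(h)\psi(h+e)\,\chi(jc)\,\hat w(jb+eb^2,j).$$

The functions $\psi(h)\psi(h+e)\chi(jc)$ are orthonormal when $(h,c)$ is uniform. Hence

$$\frac1N\sum_v\langle w,v\rangle^2=\frac1{q-1}\sum_{(j,e)\ne(0,0)}\ \sum_{b\ne0}\hat w(jb+eb^2,j)^2\le\frac{2g}{q-1}.$$

The last step holds because $b\mapsto jb+eb^2$ is at most two-to-one when $(j,e)\ne(0,0)$. ∎

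**Step 3: Proof of Theorem 3.** Let $q$ be the largest power of two with $3q^3\le K$. Then $q\ge4$ and $K<24q^3$. Let $g$ be the smallest power of four with $g\ge\max\{1,64\varepsilon q\}$. Then $g\le\max\{1,256\varepsilon q\}\le q$.

Pad the template of Proposition 2 to $K$ points with new orthogonal unit vectors. It has $q^3>K/24$ hard points, and

$$\frac N{2K}\ge\frac g{64q}\ge\varepsilon,\qquad\omega\ge c_0\Gamma,\qquad R\le CK^{2/3}/\Gamma.$$

Proposition 1 gives the first claim. The term $\log_2(4K)$ is absorbed because the condition on $d$ implies $m\Gamma d/\Delta^2\ge CK$.

For the second claim, let $N=\lfloor K/t\rfloor-1\ge K/(3t)$, and take orthonormal vectors $e_1,\dots,e_t,f_1,\dots,f_N$. Use the points $e_i$ and $e_i+f_j$, padded as before. Each $e_i$ is $(N,N,1)$-hard, so Proposition 1 applies. ∎

**Step 4: Proof of Theorem 4.** Draw the means independently from $\mathcal N(0,\sigma^2I_d/d)$ with $\sigma=(2-\eta)\tau$. By chi-square tail bounds, with probability at least $3/4$ their distances are at least $\Delta$ and their norms are at most $(2-3\eta/4)\tau$. On this event, (G1) shows that any reliable rule satisfies

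$$a(0)\ge\Phi(-\tau+3\eta\tau/4).\tag{12}$$

Condition (12) does not involve the means. Fix a rule satisfying it, and let

$$B=\{x:a(x)\le\delta\},\qquad B'=\{x:a(x)>\Phi(-\tau+\eta\tau/2)\}.$$

By (G1), these sets are at distance at least $\eta\tau/2$. The normal density is at least $\tau\delta$ on $[-\tau,0]$, and $\tau\ge1$. For a random mean $\mu$, (G2) and (12) therefore give

$$\Pr(\mu\in B')\ge\mathbb Ea(\mu)-\Phi(-\tau+\eta\tau/2)\ge\frac{\eta\tau^2\delta}4-\frac{4\tau^2}{\sqrt{8d}}\ge\frac{\eta\delta}8.$$

By (G3), $\Pr(\mu\in B)\le\frac8{\eta\delta}e^{-\eta^2d/64}$.

Reliability with $\varepsilon=1/2$ requires at least $(Q-m)/2\ge Q/4$ of the independent means to lie in $B$. The probability that this happens for some client and some string of length at most $s=\eta^2Qd/512$ whose rule satisfies (12) is at most

$$K\,2^{s+1}\,2^Q\Big(\frac8{\eta\delta}\Big)^{Q/4}e^{-\eta^2Qd/256}.$$

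By the condition on $d$, this is less than $1/2$. Some choice of the means therefore proves the theorem. ∎

## VI. Conclusion

We determined, up to logarithmic factors, the storage that a personalized client needs in order to generalize through offloading. It exceeds the storage for personalization alone by the factor $\min\{1/\varepsilon,K^{1/3}\}$. A personalized linear layer attains this factor, and no client program improves on it in the worst case. At small error probabilities, the saving requires a 3 dB margin over the server.

The upper bound assumes that each class forms one sub-Gaussian cluster in the given representation, and the bounds match in high dimension. We have not analyzed the cost of learning such a representation or evaluated the construction experimentally.
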